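# A short proof that Quantified Integer Implication captures Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, direct proof of the theorem of Wojciechowski, Subramani and Eirinakis that Quantified Integer Implication (QII) captures Presburger Arithmetic (**PA**). The proof puts a formula in clause form and applies one identity. The translation takes polynomial time and preserves the set defined by the formula. We also give a one-paragraph proof of their theorem that Quantified Integer Programming (QIP) over polytopes is **PSPACE-complete**. The original argument for QII rests on the claim that unbounded QIP already captures **PA**. We show that this claim is false, both for definability and for polynomial-time reductions. In fact, QIP and the unbounded and partially bounded variants of QIP and QII are all **PSPACE-complete**.

## 1 Introduction

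This paper concerns two quantified extensions of integer programming. A Quantified Integer Program (QIP) places a quantifier string before a system of linear inequalities. A Quantified Integer Implication (QII) places one before an implication between two such systems. Either can be read as a game. Players **X** and **Y** assign integers to the existential and universal variables respectively, from left to right, and **X** wins if the quantifier-free part comes out true.

Wojciechowski et al. (2016) call a problem **PA-hard** if it can express Presburger Arithmetic (Appendix A), and **PA-complete** if **PA** can also express it. Their main theorem is that QII is **PA-complete**. Here "express" may mean defining the same sets, or translating sentences in polynomial time. We prove the theorem in both senses at once. (Translating sentences with no time bound is trivial, since **PA** is decidable.)

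The idea is that one of the integers $t_1,\dots,t_k$ is non-negative exactly when every common upper bound of them is non-negative. The latter statement is a QII.

Our contributions are:

1. A direct proof that QII is **PA-complete** (Theorem 3.1).
2. A proof from Cramer's rule that QIP over polytopes is **PSPACE-complete** (Theorem 4.1).
3. A proof that QIP, and the unbounded and partially bounded variants of QIP and QII, are **PSPACE-complete** and are not **PA-hard** in either sense (Theorems 5.1 and 5.2, Corollary 5.1). This corrects Theorems 4.1, 4.2, 5.1 and 5.2 of Wojciechowski et al. (2016), and answers their question about the complexity of QIP.

Section 2 discusses earlier work. Section 3 contains the whole proof of the main theorem and uses nothing from later sections. Sections 4 and 5 establish the other two contributions, and Section 6 concludes.

## 2 Motivation and Related Work

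The only earlier argument for the main theorem that we know is that of Wojciechowski et al. (2016). It passes from **PA** to unbounded QIP, then to unbounded QII, and finally to QII. Its first step replaces a disjunction $P\le a\ \vee\ Q\le b$ by

$$\exists w\ \ (0\le w\le 1)\wedge(P-Mw\le a)\wedge(Q-M(1-w)\le b)$$

for a large constant $M$. This is not valid for unbounded variables. The sentence $\forall y\,(y\le0\vee -y\le 0)$ is true, but its translation fails at $y=|M|+1$, whatever $M$ is. Section 5 shows that no other encoding repairs this step.

Both ingredients of our proof have precedents. The clause form is that of Tseitin (1968), in the one-sided version of Plaisted and Greenbaum (1986). A universal variable bounded below in the antecedent was used by Wojciechowski (2012) to encode the outer disjunction of a Boolean 3DNF formula. That reduction concerns quantified implications over the reals, for which see also Eirinakis et al. (2014). Our observation is that this device needs no bounds on the terms and applies to all clauses simultaneously, and so captures all of **PA**.

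For programs without implication, Nguyen and Pak (2017) eliminate disjunctions of bounded polyhedra in fixed dimension. Jeroslow and Lowe (1984) characterized the sets that existential integer programs represent. Theorem 5.1 extends the obstruction they found, namely differing recession directions, to arbitrary quantifier strings.

Chistikov and Haase (2017) proved that quantified integer programming with $k$ quantifier blocks, the last one existential, is complete for the $k$th level of the polynomial hierarchy. Section 5 follows their plan of describing winning positions by base points and periods, and of intersecting sets with common periods. We take the periods to be columns of the input and keep each estimate linear in the norm of the base points. This gives polynomial space for any number of alternations, a bound that we have not seen in earlier work. Lemma 5.1 is a pigeonhole argument of a familiar kind; compare Eisenbrand and Weismantel (2018).

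## 3 Complexity of QII

Bold letters denote vectors and matrices, vector inequalities are coordinatewise, and $\mathbb N=\{0,1,\dots\}$. Coefficients are integers written in binary. A *term* is an affine function with integer coefficients. A *QII* is a formula

$$\exists\mathbf x_1\forall\mathbf y_1\dots\exists\mathbf x_n\forall\mathbf y_n\ \ [\mathbf C\mathbf x+\mathbf N\mathbf y\le\mathbf d\ \to\ \mathbf A\mathbf x+\mathbf M\mathbf y\le\mathbf b]\tag{1}$$

interpreted over $\mathbb Z$, in which blocks may be empty. When we speak of the set that a QII defines, both systems may also contain free variables.

**Theorem 3.1** *QII is **PA-complete**. From a formula of **PA** with $k\ge0$ free variables one can compute, in polynomial time, a QII that defines the same subset of $\mathbb N^k\subseteq\mathbb Z^k$. Conversely, a QII can be translated into **PA** in polynomial time, with integers represented as differences of natural numbers.*

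**Proof:** We first bring the formula to clause form by standard steps. Restrict all variables, free and bound, by guards $z\ge0$, so that the formula can be read over $\mathbb Z$. Write each equation as two inequalities. Push negations to the atoms, and remove them by writing $t<0$ as $-t-1\ge0$. In prenex form the formula is now $\mathcal Q\,\psi$, where $\mathcal Q$ is a quantifier string and $\psi$ is built from atoms $t\ge0$ by $\wedge$ and $\vee$.

For each subformula $f$ of $\psi$, let $t_f$ be $t$ if $f$ is the atom $t\ge0$, and a new variable otherwise. Let $\mathbf w$ list the new variables. Take the clause $t_\psi\ge0$, together with

- the clause $t_f<0\vee t_g\ge0\vee t_h\ge0$, for each $f=g\vee h$;
- the clauses $t_f<0\vee t_g\ge0$ and $t_f<0\vee t_h\ge0$, for each $f=g\wedge h$.

If $\psi$ holds, we satisfy the clauses by setting each new variable $t_f$ to $0$ when $f$ is true and to $-1$ otherwise. If the clauses hold, then by induction $t_f\ge0$ implies $f$, so $\psi$ holds. After rewriting the strict inequalities as before, we have $\psi\iff\exists\mathbf w\,\bigwedge_j\bigvee_i (t_{ij}\ge0)$, with every clause non-empty.

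Now take one new variable $y_j$ for each clause. Then

$$\bigwedge_j\bigvee_i\,(t_{ij}\ge0)\quad\iff\quad\forall\mathbf y\ \Big[\bigwedge_{i,j}(y_j\ge t_{ij})\ \to\ \mathbf y\ge\mathbf 0\Big].\tag{2}$$

Indeed, the least solution of the antecedent is $y_j=\max_i t_{ij}$, so both sides say that all these maxima are non-negative. Hence the given formula is equivalent to

$$\mathcal Q\ \exists\mathbf w\ \forall\mathbf y\ \Big[\bigwedge_{i,j}(y_j\ge t_{ij})\ \to\ \mathbf y\ge\mathbf 0\Big].$$

This is a QII, and every step takes polynomial time.

The converse is a change of notation. Replace each integer variable by a difference of two natural variables, and move negative summands across each inequality. Write $s\le t$ as $\exists w\,(s+w=t)$. Write a product $cz$, following the binary digits of $c$, as a sum of auxiliary variables defined by $z_0=z$ and $z_{i+1}=z_i+z_i$. These are quantified existentially at that atom. Constants are treated in the same way, with $z_0=1$. □

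*Example (1):* The set $L=\{(v_1,v_2)\in\mathbb N^2: v_1=0\vee v_2=0\}$ is defined by the QII

$$\forall y\ \ [\,y\ge -v_1\wedge y\ge -v_2\ \to\ y\ge0\wedge v_1\ge0\wedge v_2\ge0\,].$$

## 4 QIP Over Polytopes

A *QIP* is a sentence

$$\exists\mathbf x_1\,\forall\mathbf y_1\in[\mathbf l_1,\mathbf u_1]\dots\exists\mathbf x_n\,\forall\mathbf y_n\in[\mathbf l_n,\mathbf u_n]\quad\mathbf A\mathbf x+\mathbf M\mathbf y\le\mathbf b\tag{3}$$

over $\mathbb Z$, with finite bounds. An empty range makes the sentence true, so we assume $\mathbf l_i\le\mathbf u_i$. The QIP is *over polytopes* if, for every $\mathbf y$ in range, the real solutions of $\mathbf A\mathbf x\le\mathbf b-\mathbf M\mathbf y$ form a bounded set.

For hardness we use the fact that deciding quantified Boolean CNF sentences (QSAT) is **PSPACE-complete** (Stockmeyer, 1977).

**Theorem 4.1** *QIP over polytopes is **PSPACE-complete**.*

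**Proof:** Let $k$ be the number of existential variables. Compute a number $K\ge1$, with polynomially many bits, that bounds the absolute values of the entries of $\mathbf A$ and of $\mathbf b-\mathbf M\mathbf y$ for all $\mathbf y$ in range. By Cramer's rule, the vertices of each polytope $\mathbf A\mathbf x\le\mathbf b-\mathbf M\mathbf y$ lie in $[-k!K^k,k!K^k]^k$, and hence so does the polytope. Thus **X** loses every play in which it leaves this box. The game restricted to the box has polynomially many moves, each with polynomially many bits, so depth-first search decides it in polynomial space. For hardness, take a QSAT instance, constrain all variables to $\{0,1\}$, write $\neg z$ as $1-z$, and require the literals of each clause to sum to at least $1$. □

## 5 Unbounded and partially bounded variants

A *UQIP* is a sentence (3) whose universal variables range over $\mathbb Z$, and a *PQIP* is one whose universal variables range over $\mathbb N$. A *UQII* is a QII whose antecedent is $\mathbf C\mathbf x\le\mathbf d$, and a *PQII* is one whose antecedent is $\mathbf C\mathbf x\le\mathbf d\wedge\mathbf y\ge\mathbf 0$.

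The last two classes reduce to the first two. If $\mathbf C\ne\mathbf 0$ or $\mathbf d\not\ge\mathbf 0$, then **X** wins by playing a fixed $\mathbf x$ that violates $\mathbf C\mathbf x\le\mathbf d$. Otherwise this system always holds, and what remains is a UQIP or a PQIP respectively.

### 5.1 Winning positions

Shift each finite range to start at $0$. Write each variable over $\mathbb Z$ as a difference of two natural variables with the same quantifier, and append existential slack variables. A QIP, UQIP or PQIP then takes the form

$$Q_1z_1\dots Q_nz_n\quad z_1\mathbf a_1+\dots+z_n\mathbf a_n=\mathbf b,\tag{4}$$

where $\mathbf a_i,\mathbf b\in\mathbb Z^m$ and $m,n\ge1$. Existential variables range over $\mathbb N$. A universal variable $z_i$ ranges over the natural numbers up to some $u_i\in\mathbb N\cup\{\infty\}$.

Let $W_i$ be the set of $\mathbf r\in\mathbb Z^m$ for which $Q_{i+1}z_{i+1}\dots Q_nz_n\ \sum_{j>i}z_j\mathbf a_j=\mathbf r$ holds. Then (4) says that $\mathbf b\in W_0$. We have $W_n=\{\mathbf 0\}$ and

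$$W_{i-1}=\begin{cases}W_i+\mathbb N\mathbf a_i&\text{if }Q_i=\exists,\\[2pt] \bigcap_{0\le y\le u_i}(W_i+y\mathbf a_i)&\text{if }Q_i=\forall.\end{cases}\tag{5}$$

Let $\mathbf P_i$ be the matrix whose columns are the $\mathbf a_j$ with $j>i$ and $Q_j=\exists$. Let $G_i$ be the set of non-negative integer combinations of these columns, including $\mathbf 0$. Downward induction in (5) gives

$$W_i\subseteq G_i\qquad\text{and}\qquad W_i+G_i\subseteq W_i.\tag{6}$$

Write $\|\cdot\|$ for the maximum norm. Fix an integer $\Delta\ge1$ with $\|\mathbf a_i\|\le\Delta$ for all $i$, and put $H=(4n\Delta+3)^m$. Below, $R$ always denotes a positive integer.

**Lemma 5.1** *Let $\mathbf E$ be an integer matrix with $m$ rows, at most $2n$ columns, and entries in $[-\Delta,\Delta]$. Let $\mathbf p\ge\mathbf 0$ be an integer vector with $\|\mathbf E\mathbf p\|\le R$.*

*(a) If $p_j\ge HR$, there is an integer vector $\mathbf g$ with $\mathbf 0\le\mathbf g\le\mathbf p$, $\mathbf E\mathbf g=\mathbf 0$ and $1\le g_j\le HR$.*

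*(b) There is an integer vector $\mathbf p'$ with $\mathbf 0\le\mathbf p'\le\mathbf p$, $\mathbf E\mathbf p'=\mathbf E\mathbf p$ and $\|\mathbf p'\|\le HR$.*

**Proof:** For (a), put $\mathbf p^s=\lfloor (s/p_j)\,\mathbf p\rfloor$ for $s=0,\dots,HR$. These vectors increase with $s$ and lie between $\mathbf 0$ and $\mathbf p$. The $j$th coordinate of $\mathbf p^s$ is $s$.

The point $\mathbf E\mathbf p^s$ is within $2n\Delta$ of $(s/p_j)\mathbf E\mathbf p$. It is therefore within $2n\Delta+1$ of one of the points $(q/R)\mathbf E\mathbf p$, for $q=1,\dots,R$. A cube of that radius contains at most $H$ integer points. So two of the $HR+1$ vectors $\mathbf p^s$ have the same image, and we take $\mathbf g$ to be the larger minus the smaller.

For (b), subtract such vectors $\mathbf g$ as long as some coordinate is at least $HR$. □

**Lemma 5.2** *Let $\mathbf a\in\mathbb Z^m$ with $\|\mathbf a\|\le\Delta$. If $\mathbf r-y\mathbf a\in W_i$ for all $y\in\mathbb N$, then $-D\mathbf a\in G_i$ for some integer $D$ with $1\le D\le H$.*

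**Proof:** Put $\mathbf E=(\mathbf a\mid\mathbf P_i)$ and $R=\|\mathbf r\|+1$. By (6), $\mathbf r-HR\,\mathbf a\in G_i$. Hence $\mathbf E\mathbf p=\mathbf r$ for some integer vector $\mathbf p\ge\mathbf 0$ with $p_1=HR$. Lemma 5.1(a) gives $\mathbf g\ge\mathbf 0$ with $\mathbf E\mathbf g=\mathbf 0$ and $g_1\ge1$. Apply Lemma 5.1(a) again, to $H\mathbf g$ and with $R=1$. The first coordinate of the resulting vector is the required $D$. □

Call a set *$R$-based over $G_i$* if it equals $B+G_i$ for some set $B$, possibly empty, of integer vectors of norm at most $R$.

**Lemma 5.3** *The intersection of a non-empty family of sets that are $R$-based over $G_i$ is $3n\Delta HR$-based over $G_i$.*

**Proof:** Write $G=G_i$, $\mathbf P=\mathbf P_i$ and $S=\bigcap_j(B_j+G)$. Since $S+G\subseteq S$, it suffices to show that each $\mathbf r\in S$ lies in $\mathbf r'+G$ for some $\mathbf r'\in S$ of norm at most $3n\Delta HR$.

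Using any one member of the family, write $\mathbf r=\mathbf c+\mathbf P\mathbf p$. For each $j$, also write $\mathbf r=\mathbf c_j+\mathbf P\mathbf q_j$ with $\mathbf c_j\in B_j$. Here $\mathbf p$ and $\mathbf q_j$ are non-negative integer vectors, and $\mathbf P\mathbf p-\mathbf P\mathbf q_j=\mathbf c_j-\mathbf c$ has norm at most $2R$. Lemma 5.1(b), applied to $(\mathbf P\mid-\mathbf P)$, gives integer vectors $\mathbf p_j,\mathbf q_j'\ge\mathbf 0$ with

$$\mathbf p_j\le\mathbf p,\qquad\|\mathbf p_j\|\le2HR,\qquad\mathbf c+\mathbf P\mathbf p_j=\mathbf c_j+\mathbf P\mathbf q'_j\in B_j+G.$$

Let $\mathbf p^*$ be the coordinatewise maximum of the $\mathbf p_j$, and put $\mathbf r'=\mathbf c+\mathbf P\mathbf p^*$. Since $\mathbf p^*\ge\mathbf p_j$ for all $j$, we have $\mathbf r'\in S$. Since $\mathbf p^*\le\mathbf p$, we have $\mathbf r\in\mathbf r'+G$. Finally, $\|\mathbf r'\|\le R+2n\Delta HR\le 3n\Delta HR$. □

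### 5.2 Expressiveness of the variants

**Theorem 5.1** *No QIP, UQIP, PQIP, UQII or PQII with free integer variables $v_1,v_2$ defines the set $L$ of Example (1).*

**Proof:** Suppose that a QIP, UQIP or PQIP defines $L$. Bring it to the form (4), with right-hand side $\mathbf b-v_1\mathbf a-v_2\mathbf a'$, and choose $\Delta\ge\|\mathbf a\|$. Since $(y,0)\in L$ for all $y\in\mathbb N$, Lemma 5.2 gives $D\ge1$ with $-D\mathbf a\in G_0$. Since $(0,1)\in L$, we have $\mathbf b-\mathbf a'\in W_0$. By (6), $\mathbf b-D\mathbf a-\mathbf a'\in W_0$. This says that $(D,1)\in L$, which is false.

For a UQII or PQII, we may even allow $v_1$ and $v_2$ to occur in the system $\mathbf C\mathbf x\le\mathbf d$. If some row of this system can be violated, then a fixed $\mathbf x$ violates it for all integer points $(v_1,v_2)$ of some half-plane. The formula holds at all those points, so it does not define $L$. If no row can be violated, the formula is equivalent to a UQIP or a PQIP. □

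### 5.3 Complexity of the variants

**Theorem 5.2** *QIP, UQIP, PQIP, UQII and PQII are **PSPACE-complete**.*

**Proof:** For membership it suffices to decide (4). Take $\Delta$ as small as possible, so that $H$ has polynomially many bits.

1. *The universal ranges can be made finite.* For each universal $z_i$ with $u_i=\infty$, test whether $-D\mathbf a_i\in G_i$ for some $D$ with $1\le D\le H$. By Lemma 5.1(b), only coefficient vectors of norm at most $H^2\Delta$ need to be tried, so the test takes polynomial space.

   If the test fails, then $W_{i-1}=\emptyset$ by Lemma 5.2. Hence $W_0=\emptyset$ by (5), and we reject. If it succeeds, then by (6), $\mathbf r-y\mathbf a_i\in W_i$ implies $\mathbf r-(y+D)\mathbf a_i\in W_i$. So replacing $u_i$ by $H$ leaves $W_{i-1}$ unchanged. After these replacements, let $U$ be the maximum of $1$ and all the $u_i$.

2. *The winning sets have small base points.* The set $W_n$ is $1$-based over $G_n$. Suppose that $W_i$ is $R$-based over $G_i$. If $Q_i=\exists$, then $W_{i-1}$ is $R$-based over $G_{i-1}=G_i+\mathbb N\mathbf a_i$. If $Q_i=\forall$, then each translate in (5) is $2\Delta UR$-based over $G_i=G_{i-1}$. By Lemma 5.3, $W_{i-1}$ is then $6n\Delta^2UHR$-based. It follows that every $W_i$ equals $B_i+G_i$, where the vectors in $B_i$ have norm at most
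$$T=(6n\Delta^2UH)^n.$$

3. *Small moves suffice.* Let $Q_i=\exists$ and $\mathbf r\in W_{i-1}$. Then $\mathbf r-\mathbf c=x\mathbf a_i+\mathbf P_i\mathbf p$ for some $\mathbf c\in B_i$ and non-negative integral $x$ and $\mathbf p$. By Lemma 5.1(b), we may take $x\le H(\|\mathbf r\|+T)$. The move $x$ wins, since $\mathbf r-x\mathbf a_i\in B_i+G_i=W_i$.

We may therefore limit **X** to moves of size at most $H(\|\mathbf r\|+T)$, where $\mathbf r=\mathbf b-\sum_{j<i}z_j\mathbf a_j$ is the current right-hand side. The moves of **Y** obey the same bound, since $U\le T$. Each move then multiplies $\|\mathbf r\|+T$ by at most $1+\Delta H$. So all moves and right-hand sides are bounded by $(1+\Delta H)^n(\|\mathbf b\|+T)$. This number has polynomially many bits, and depth-first search decides the game in polynomial space.

Hardness of QIP follows from Theorem 4.1. For UQIP and PQIP, modify that reduction by replacing each $\forall y\in\{0,1\}$ with $\forall y'\,\exists y\,\exists w$ and adding the constraints $y'=2w+y$ and $0\le y\le1$. Then $y$ must be the parity of $y'$, which **Y** controls. Adding the antecedent $0\le0$ to the UQIP gives a UQII. Moving the ranges of the PQIP into an antecedent gives a PQII. □

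**Corollary 5.1** *There is no polynomial-time reduction from truth in **PA** to QIP, UQIP, PQIP, UQII or PQII.*

**Proof:** By Theorem 5.2, such a reduction would decide **PA** in polynomial space, and hence in exponential time. This contradicts the lower bound of Fischer and Rabin stated in Appendix A. □

## 6 Conclusion

Clause form and identity (2) suffice to prove that QII is **PA-complete**. The proof uses antecedents that compare universal variables with earlier variables. When each universal variable is merely confined to a fixed interval, finite or infinite, the problem lies in **PSPACE** and cannot define even the set $L$.

Our translation appends two quantifier blocks to a prenex formula, or one if its last block is existential. A natural next question is the exact complexity of QII for each fixed quantifier pattern.

## A Presburger Arithmetic

Formulas of **PA** are built from equations between sums of variables and the constants $0$ and $1$, using $\neg,\wedge,\vee,\to,\exists,\forall$. They are interpreted over $\mathbb N$.

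Fischer and Rabin (1974) proved that there is a constant $c>0$ such that every algorithm deciding truth in **PA** takes more than $2^{2^{c\ell}}$ steps on some sentence of length $\ell$, for infinitely many $\ell$. We use this only in Corollary 5.1.
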